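\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1]{\par\medskip\noindent{\bf Proof} [#1]\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\trans}{^{\top}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}

\title{Sparse matrix factorizations are unique up to the parameter count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many sparse rank-one terms can be superposed before their sum ceases to identify them. Consider an $m_1\times m_2$ matrix $\sum_{i=1}^r a_ib_i\trans$, where $a_i$ and $b_i$ have $k$ and $q$ nonzero entries with random positions and generic values. The terms cannot be identified if their $r(k+q-1)$ parameters exceed the dimension of the set of matrices of rank at most $r$. We prove that, once $k$ and $q$ exceed a squared logarithm, this is asymptotically the only obstruction: at any fixed fraction of that dimension the factorization is globally unique, supports included. For sparse factors, uniqueness thus persists up to $(1-o(1))m_1m_2/(k+q-1)$ terms, which we show is also asymptotically the largest $(k,q)$-rank of any matrix. The case of one dense factor proves that the counting bound is the sharp sample complexity of noiseless overcomplete dictionary learning, as predicted by statistical physics.
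\end{abstract}

\section{Introduction}

Dictionary learning, biclustering and sparse canonical correlation analysis all explain a data matrix as a sum of rank-one terms with sparse factors. The terms are then read as features, communities or latent processes. Such a reading is justified only if the data determine the terms. Without sparsity they do not, since the factors can be mixed by any invertible matrix. Sparsity breaks this symmetry, and one may even hope to identify many more terms than the matrix has rows or columns. How many?

\citet{ROV14} formalized the model through the $(k,q)$-rank, the least number of terms $ab\trans$ with $k$-sparse $a$ and $q$-sparse $b$ that sum to a given matrix. They showed on examples that this index can exceed both dimensions of the matrix and that a decomposition attaining it need not be unique. They then turned to its convex relaxations, whose statistical dimension they bounded at a single term. Their work leaves open how large the $(k,q)$-rank can be, and when a sum of many overlapping terms has a well-defined sparse factorization.

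The second question has mostly been studied in dictionary learning, where $n$ samples in $\RR^{m_1}$ each combine $s$ out of $r$ dense atoms. The combinatorial uniqueness theorems of \citet{AEB06}, \citet{HS15} and \citet{GH19} use at least $\binom rs$ samples. For square dictionaries, \citet{SWW12} showed that $O(r\log r)$ random samples suffice, and \citet{CG19} gave deterministic bounds. For overcomplete dictionaries, \citet{GJB15} proved local identifiability, and \citet{SH25} proved global identifiability under a volume criterion from a number of samples of order $(r^2/m_1)\log(r^2/m_1)$. \citet{STW14} related local uniqueness to combinatorial rigidity. When both factors are sparse, \citet{ZRG21} gave sufficient conditions based on rank-one matrix completion.

Comparing the numbers of equations and unknowns suggests that about $rm_1/(m_1-s)$ samples should be enough. Replica computations predict that this counting bound is the exact threshold when $s$, $m_1$ and $r$ are proportional \citep{SK13,KMZ13,KKMSZ16}. These computations are not rigorous, and the mean-field theory behind them was later found to be only an approximation \citep{MKMZ22}. We know of no proof of the prediction for overcomplete dictionaries. There are two difficulties. The equations are highly structured, so counting them does not even give local uniqueness. Moreover, a competing factorization may use any of exponentially many other supports.

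In this work we prove that the parameter count is the threshold, for one or two sparse factors, for any aspect ratio, and from polylogarithmic to linear sparsity. The result is information-theoretic. It concerns exact data and does not provide an efficient algorithm.

\subsection{Contributions and organization of the paper}

\begin{itemize}
\item {\bf A sharp uniqueness threshold (Section~\ref{sec:threshold}).} Up to the parameter count, a random sum of $r$ sparse terms has $(k,q)$-rank $r$ and a single optimal decomposition. Beyond it, there are infinitely many decompositions with $r$ terms. We also find the typical and maximal $(k,q)$-rank for sparse factors.
\item {\bf The sample complexity of dictionary learning (Section~\ref{sec:dl}).} The counting bound is necessary and asymptotically sufficient to identify an overcomplete dictionary.
\item {\bf From local to global uniqueness (Section~\ref{sec:global}).} A generic factorization that stays locally unique when any one row or column is deleted is globally unique, even against other supports. This criterion is deterministic.
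\item {\bf Local uniqueness for random supports (Section~\ref{sec:random}).} We control the Jacobian through an elimination process on subspaces, which we analyze with a Chernoff bound that holds for all subspaces at once.
\end{itemize}
The proofs are collected in the appendices.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $m=m_1+m_2$, and $\wedge$, $\vee$ for minimum and maximum. Rows are indexed by $x\in[m_1]$, columns by $y\in[m_2]$ and terms by $i,j,l$. The vectors $e_x$, $e_y$ are canonical basis vectors, and $\RR^I$ is the space of vectors supported in $I$. The set of $m_1\times m_2$ matrices of rank at most $r$ has dimension
\[
d(r)=\begin{cases} r(m-r)&\text{if } r\le m_1\wedge m_2,\\ m_1m_2&\text{otherwise.}\end{cases}
\]

A \emph{decomposition} of $Z$ is a list of nonzero matrices $a_ib_i\trans$ with sum $Z$. Their order is ignored, and rescaling $(a_i,b_i)$ to $(ta_i,b_i/t)$ does not change the decomposition. We also write $Z=AB\trans$, where $A$ and $B$ have columns $a_i$ and $b_i$.

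A \emph{pattern} is a list $(I_i,J_i)_{i\in[r]}$ of nonempty sets $I_i\subset[m_1]$, $J_i\subset[m_2]$. Its \emph{number of parameters} is
\[
p=\sum_{i=1}^r(|I_i|+|J_i|-1).
\]
The pattern of a decomposition is given by the supports of the $a_i$ and $b_i$. A pair $(A,B)$ with a given pattern is \emph{generic} if its nonzero entries are algebraically independent over $\mathbb Q$. This holds almost surely whenever these entries have a joint density.

\section{The uniqueness threshold}\label{sec:threshold}

In this section we recall the $(k,q)$-rank, describe the counting obstruction, and state that it is asymptotically the only one.

\subsection{The $(k,q)$-rank and the parameter count}

\begin{definition}[\citealp{ROV14}]
A $(k,q)$-decomposition is a decomposition in which every $a_i$ has at most $k$ and every $b_i$ at most $q$ nonzero entries. The $(k,q)$-rank of $Z$ is the least number of terms in a $(k,q)$-decomposition of $Z$.
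\end{definition}

\begin{proposition}\label{prop:count}
Let $(A,B)$ be generic, with a pattern of $r$ terms and $p>d(r)$ parameters. Then $AB\trans$ has infinitely many decompositions with that pattern.
\end{proposition}

For supports of sizes $k$ and $q$, the condition $p>d(r)$ reads $r>r^\star$, where
\[
r^\star=\begin{cases}\dfrac{m_1m_2}{k+q-1}&\text{if } k+q-1\le m_1\vee m_2,\\[3mm] m_1+m_2-k-q+1&\text{otherwise.}\end{cases}
\]

\subsection{Uniqueness below the parameter count}

Our main result is the following converse.

\begin{theorem}\label{th:main}
For every $\eps\in(0,1)$ there is a constant $C$ such that the following holds. Suppose that
\[
k\wedge q\ge C\log^2m\qquad\text{and}\qquad r(k+q-1)\le(1-\eps)\,d(r).
\]
Draw $I_1,\dots,I_r\subset[m_1]$ of size $k$ and $J_1,\dots,J_r\subset[m_2]$ of size $q$, independently and uniformly. With probability at least $1-1/m$, for every generic $(A,B)$ with this pattern, the matrix $Z=\sum_{i=1}^ra_ib_i\trans$ has $(k,q)$-rank $r$, and this is its only $(k,q)$-decomposition with $r$ terms.
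\end{theorem}

For example, take $m_1=m_2=n$ and $k=q=\sqrt n$. The threshold is $r^\star\sim n^{3/2}/2$. Just below it, a typical entry of $Z$ mixes about $\sqrt n/2$ terms, and yet every term is determined. If instead $k=q=\rho n$ with $\rho\in(0,1)$ fixed, the threshold for $r/n$ is $1/(2\rho)$ when $\rho\le1/2$ and $2(1-\rho)$ when $\rho\ge1/2$.

\subsection{Typical and maximal $(k,q)$-rank}

Gaussian elimination on banded matrices shows that, for sparse factors, about $r^\star$ terms represent any matrix.

\begin{proposition}\label{prop:rank}
Let $w=k+q-1$ and $R=(m_1+k-1)\lceil(m_2+q-1)/w\rceil$. Almost every $Z\in\RR^{m_1\times m_2}$ has $(k,q)$-rank between $m_1m_2/w$ and $R$. Every $Z$ has $(k,q)$-rank at most $R+m_1\lceil m_2/(wq)\rceil$.
\end{proposition}

After transposing we may assume $k\le q$. Hence, if $k=o(m_1)$ and $q=o(m_2)$, almost every matrix has $(k,q)$-rank $(1+o(1))r^\star$. If also $k\vee q\to\infty$, the same expression gives the maximal $(k,q)$-rank. In this regime Theorem~\ref{th:main} covers all but an arbitrarily small fraction of the possible values of the $(k,q)$-rank.

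\section{Learning overcomplete dictionaries}\label{sec:dl}

In dictionary learning, the columns of $Z=AB\trans$ are $n=m_2$ samples. The dictionary $A\in\RR^{m_1\times r}$ is dense, and each row of $B$, the code of one sample, has $s$ nonzero entries. We call $(A,B)$ \emph{identifiable} if every factorization of $Z$ with $r$ atoms and codes with at most $s$ nonzero entries equals it up to permutation and scaling of the atoms.

\begin{theorem}\label{th:dl}
For every $\eps\in(0,1)$ there is a constant $C$ such that the following holds. Let $r\ge m_1\ge2$ and $C\log^2r\le s\le(1-\eps)m_1$, and put
\[
n^\star=\frac{r(m_1-1)}{m_1-s}.
\]
Let the $n$ codes have independent uniform supports of size $s$.
\begin{enumerate}
\item If $n<n^\star$, no generic $(A,B)$ with these supports is identifiable.
\item If $n\ge(1+\eps)n^\star$, then with probability at least $1-1/r$ every generic $(A,B)$ with these supports is identifiable.
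\end{enumerate}
\end{theorem}

When $s=o(m_1)$, this is $1+o(1)$ samples per atom, however overcomplete the dictionary is. When $s=m_1/2$, it is $2+o(1)$ samples per atom. Codes with independent Bernoulli supports, as in \citet{KKMSZ16}, are covered by Corollary~\ref{cor:bernoulli} below.

\section{From local to global uniqueness}\label{sec:global}

Fix a pattern with $r$ terms and $p$ parameters. The Jacobian of the factorization at $(A,B)$ is the linear map
\begin{equation}\label{eq:jac}
(\dot A,\dot B)\mapsto\dot AB\trans+A\dot B\trans,\qquad \dot a_i\in\RR^{I_i},\quad\dot b_i\in\RR^{J_i}.
\end{equation}
Its rank is maximal at generic points. There its image is the sum of the tangent spaces
\[
T_i=\{ub_i\trans+a_iv\trans: u\in\RR^{I_i},\ v\in\RR^{J_i}\},\qquad\dim T_i=|I_i|+|J_i|-1.
\]

\begin{definition}[Rigidity]
A pattern is \emph{rigid} if \eqref{eq:jac} has rank $p$ at generic points. It is \emph{redundantly rigid} if it is rigid, all its sets have at least two elements, and it remains rigid after deleting any one row or any one column of the matrix.
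\end{definition}

Rigidity says that the $T_i$ are in direct sum. Equivalently, the kernel of \eqref{eq:jac} consists of the rescalings $\dot a_i=t_ia_i$, $\dot b_i=-t_ib_i$. By itself this only excludes nearby decompositions with the same supports. Redundancy gives much more.

\begin{theorem}\label{th:global}
Let $(A,B)$ be generic, with a redundantly rigid pattern of $r$ terms and $p$ parameters. Every decomposition of $AB\trans$ has at least $p$ parameters. The only one with $r$ terms and $p$ parameters is $(a_ib_i\trans)_{i\in[r]}$.
\end{theorem}

The hypothesis can be tested by $m+1$ rank computations at a random point. The idea that redundancy turns local into global uniqueness comes from rigidity theory, where \citet{T15} proved it for bar frameworks. Comparing the tangent spaces of two decompositions is classical for tensors \citep[see, e.g.,][]{CO12}. Here the competing supports are unknown, and we identify them through the mixed second derivatives of the competing terms.

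\section{Rigidity of random patterns}\label{sec:random}

It remains to show that random patterns are redundantly rigid. We state this in a form that covers several models at once, and then describe the two tools of the proof.

\subsection{A semi-random model}

Let $\xi_{xi}$ and $\zeta_{yi}$ be independent and uniform on $[0,1]$. For $\alpha,\beta\in(0,1]$, put
\begin{align*}
I_i^-&=\{x:\xi_{xi}\le\alpha/2\},& I_i^+&=\{x:\xi_{xi}\le\alpha\},\\
J_i^-&=\{y:\zeta_{yi}\le\beta/2\},& J_i^+&=\{y:\zeta_{yi}\le\beta\}.
\end{align*}
A pattern is \emph{admissible} if $I_i^-\subset I_i\subset I_i^+$ and $J_i^-\subset J_i\subset J_i^+$ for all $i$.

\begin{theorem}\label{th:rigid}
For every $\eps\in(0,1)$ there is a constant $C$ such that, if
\[
\alpha m_1\wedge\beta m_2\ge C\log^2m\qquad\text{and}\qquad r(\alpha m_1+\beta m_2)\le(1-\eps)\,d(r),
\]
then with probability at least $1-m^{-2}$ every admissible pattern is redundantly rigid.
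\end{theorem}

Combining this with Theorem~\ref{th:global} immediately gives the following. Bernoulli supports correspond to $I_i=I_i^+$ and $J_i=J_i^+$.

\begin{corollary}\label{cor:bernoulli}
On the event of Theorem~\ref{th:rigid}, let $(A,B)$ be generic with an admissible pattern. Among the decompositions of $AB\trans$ with $r$ terms, $(a_ib_i\trans)_{i\in[r]}$ is the unique one whose factors have the fewest nonzero entries in total.
\end{corollary}

\subsection{An elimination process on subspaces}

Fix nonzero vectors $a_i\in\RR^{I_i^-}$, and write
\[
E_i=\RR^{I_i^+},\qquad S_y=\{i:y\in J_i^+\},\qquad S_y^-=\{i:y\in J_i^-\},\qquad U_y=\Span(a_i:i\in S_y).
\]
If $(\dot A,\dot B)$ is in the kernel of \eqref{eq:jac}, then the vectors $u_i=\dot a_i\in E_i$ satisfy
\begin{equation}\label{eq:system}
\sum_ib_i(y)\,u_i\in U_y\qquad\text{for all }y\in[m_2].
\end{equation}
We treat these conditions one at a time, and keep for each term a subspace of directions not yet eliminated. Start from $L_i^0=E_i$ and set
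\begin{equation}\label{eq:process}
L_i^y=\begin{cases}L_i^{y-1}\cap\Big(U_y+\sum_{l\in S_y^-,\ l<i}L_l^{y-1}\Big)&\text{if } i\in S_y^-,\\[1mm] L_i^{y-1}&\text{otherwise.}\end{cases}
\end{equation}
In words, each column spends its equations on the earliest terms that can use them. Note that $a_i\in L_i^y$ throughout.

\begin{lemma}\label{lem:elim}
There are vectors $b_i\in\RR^{J_i^-}$ for which the solutions of \eqref{eq:system} in $\bigoplus_iE_i$ form a space of dimension at most $\sum_i\dim L_i^{m_2}$.
\end{lemma}

The proof degenerates the coefficients, a standard device for bounding dimensions of secant varieties \citep{D08}. We degenerate only $B$, one column of $Z$ at a time. We then show that the process wastes few enough equations to reach $L_i^{m_2}=\RR a_i$ for all $i$.

\subsection{A Chernoff bound for subspaces}

The subspaces produced by \eqref{eq:process} depend on all the supports. We therefore need a concentration inequality that is uniform over subspaces.

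\begin{lemma}\label{lem:chernoff}
Let $V_1,\dots,V_t$ be independent random subspaces, each taking finitely many values, of a space of dimension $n$. Suppose that $\E\dim(N\cap V_i)\le\pi\dim N$ for every $i$ and every fixed subspace $N$. Let $\mu\ge\pi t$ and $\eta\in(0,1)$. With probability at least $1-ne^{-\eta^2\mu/3}$,
\[
\sum_{i=1}^t\dim(N\cap V_i)\le(1+\eta)\,\mu\dim N\qquad\text{for all subspaces }N.
\]
\end{lemma}

Inequalities of this form define subspace designs \citep{GX13}. As in the matrix Chernoff bound \citep{Tr12}, uniformity costs only a factor $n$.

\section{Conclusion}

For random supports and generic coefficients, the uniqueness of a sparse factorization is decided by counting parameters, up to a factor arbitrarily close to one. This gives an exact benchmark for any factorization method, including the convex relaxations of \citet{ROV14}.

Several questions remain. We do not know which fraction of the threshold can be reached in polynomial time, and our argument gives no quantitative stability under noise. We have not optimized the condition $k\wedge q\ge C\log^2m$. Genericity excludes factors with entries of constant amplitude. Finally, the symmetric model $\sum_ia_ia_i\trans$ of sparse PCA is not covered, because our proofs vary the two factors separately.

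\appendix

\section{Proofs of results in Sections~\ref{sec:threshold} and~\ref{sec:dl}}

This appendix uses Theorems~\ref{th:global} and~\ref{th:rigid}, which are proved independently in the following ones.

\begin{proof}{Proposition~\ref{prop:count}}
The image of \eqref{eq:jac} has dimension at most
\[
m_1m_2-(m_1-\operatorname{rank}A)(m_2-\operatorname{rank}B)\le d(r)<p.
\]
At a generic point the rank is maximal, hence locally constant. The coefficient space has dimension $p+r$. By the constant rank theorem, the nearby pairs with the same product form a manifold of dimension greater than $r$. A single decomposition accounts for only finitely many manifolds of dimension $r$, obtained by reordering and rescaling.
\end{proof}

\begin{proof}{Theorem~\ref{th:main}}
Realize $I_i$ as the indices of the $k$ smallest $\xi_{xi}$, and $J_i$ as those of the $q$ smallest $\zeta_{yi}$. Take
\[
\alpha=1\wedge\frac{(1+\eps/4)k}{m_1},\qquad\beta=1\wedge\frac{(1+\eps/4)q}{m_2}.
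\]
For large $C$, the hypotheses of Theorem~\ref{th:rigid} hold with $\eps/2$. The pattern is admissible as soon as $|I_i^-|\le k\le|I_i^+|$ and $|J_i^-|\le q\le|J_i^+|$ for all $i$. Since $r\le m^2$, the Chernoff bound shows that this fails with probability at most $m^{-2}$. The pattern is therefore redundantly rigid with probability at least $1-1/m$.

A $(k,q)$-decomposition with $r'\le r$ terms has at most $r'(k+q-1)\le p$ parameters. By Theorem~\ref{th:global}, it has exactly $r$ terms and $p$ parameters, so it is the given one.
\end{proof}

\begin{proof}{Proposition~\ref{prop:rank}}
The matrices of $(k,q)$-rank at most $r$ are covered by finitely many polynomial images of spaces of dimension at most $rw$. They form a null set if $rw<m_1m_2$, which gives the lower bound.

Call $(x,y)\in\mathbb Z^2$ a \emph{corner} if $y\equiv x\pmod w$. Its \emph{hook} is the first row together with the first column of the rectangle $[x,x+k-1]\times[y,y+q-1]$. The hooks of the corners on one diagonal tile a band of $w$ diagonals, and these bands tile $\mathbb Z^2$. A hook that meets $[m_1]\times[m_2]$ has its corner in $[2-k,m_1]\times[2-q,m_2]$. This box contains at most $R$ corners.

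Extend $Z$ outside $[m_1]\times[m_2]$ by ones at the corners and zeros elsewhere. Visit the corners of the box by increasing $x$. If the current value at a corner is nonzero, there is a rank-one array supported on its rectangle that agrees with the current array on its hook. Subtract it. This clears the hook and otherwise changes only later hooks of the same band. If no zero pivot occurs, restricting the subtracted arrays to $[m_1]\times[m_2]$ shows that $Z$ has $(k,q)$-rank at most $R$.

Let $\Pi\in\RR^{m_1\times m_2}$ be the indicator of the corners. The pivots are rational functions of $Z$, all equal to $1$ at $Z=\Pi$. The procedure therefore succeeds almost everywhere, and also at $\Pi+tZ$ for any $Z$ and all small $t\ne0$. Each row of $\Pi$ has at most $\lceil m_2/w\rceil$ ones, so $\Pi$ has $(k,q)$-rank at most $m_1\lceil m_2/(wq)\rceil$. Writing $Z=t^{-1}(\Pi+tZ)-t^{-1}\Pi$ gives the last claim.
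\end{proof}

\begin{proof}{Theorem~\ref{th:dl}}
An atom that is never used is not identifiable. If all atoms are used, the pattern has $p=r(m_1-1)+sn$ parameters, while $d(r)=m_1n$. The first claim thus follows from Proposition~\ref{prop:count}.

For the second claim, first let $n=\lceil(1+\eps)n^\star\rceil$, so that $r\le n$ and $m\le4r/\eps$. If $C$ is large then so is $m_1$, and $rm_1\le(1-\eps/3)(m_1-s)n$. Hence $rm_1+sn\le(1-\eps^2/3)m_1n$. Theorem~\ref{th:rigid} then applies with $\alpha=1$, $\beta=(1+\eps^2/6)s/r$ and $\eps^2/6$ in place of $\eps$.

Realize the support of code $y$ as the indices of the $s$ smallest $\zeta_{yi}$. By the Chernoff bound, the pattern is admissible with probability at least $1-m^{-2}$. It is therefore redundantly rigid with probability at least $1-1/r$. A competing factorization with $r'\le r$ nonzero terms has at most $r'(m_1-1)+sn$ parameters. Theorem~\ref{th:global} forces $r'=r$ and gives identifiability.

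For larger $n$, the first $\lceil(1+\eps)n^\star\rceil$ samples determine the dictionary. Since $s<m_1$, any $s+1$ atoms are independent. A generic combination of $s$ atoms thus lies in the span of no other set of $s$ atoms, so the remaining codes are determined too.
\end{proof}

\section{Redundant rigidity implies uniqueness (proof of Theorem~\ref{th:global})}

In this appendix, $S_y=\{i:y\in J_i\}$ and $U_y=\Span(a_i:i\in S_y)$ refer to the given pattern, and $T=\bigoplus_iT_i$. We start with three consequences of redundancy.

\begin{lemma}\label{lem:redundant}
Under the hypotheses of Theorem~\ref{th:global}, the following statements and their transposes hold for all $x$ and $y$.
\begin{enumerate}
\item The vectors $(a_i)_{i\in S_y}$ are independent.
\item If $ue_y\trans\in T$, then $u\in U_y$.
\item $e_xe_y\trans\notin T$.
\end{enumerate}
\end{lemma}

\begin{proof}{Lemma~\ref{lem:redundant}}
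For $i\in S_y$, the matrix $a_ie_y\trans$ is a nonzero element of $T_i$. This gives the first claim.

Suppose that $\dot AB\trans+A\dot B\trans=ue_y\trans$. The pattern without column $y$ is rigid, so $\dot a_i\in\RR a_i$ for all $i$. Column $y$ of the left-hand side then lies in $U_y$, which is the second claim.

If $e_xe_y\trans\in T$, then $e_x\in U_y$, so the $(a_i)_{i\in S_y}$ become dependent when row $x$ is deleted. As in the first claim, this contradicts the rigidity of the pattern without row $x$.
\end{proof}

\begin{proof}{Theorem~\ref{th:global}}
Let $Z=AB\trans=\sum_{j=1}^{r'}Z_j'$, with $Z_j'=a_j'{b_j'}\trans$, be any decomposition. Primes denote its pattern, number of parameters and tangent spaces. Rescale so that each $a_j'$ has an entry equal to $1$.

Let $\KK\subset\RR$ be the field generated by the entries of $A,B,A',B'$. Complete the nonzero entries of $(A,B)$ to a transcendence basis of $\KK$ over $\mathbb Q$. In characteristic zero, a derivation extends uniquely to an algebraic extension \citep[Chapter VIII, \S5]{L02}. The partial derivatives
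\[
\partial_{lx}=\frac{\partial}{\partial a_l(x)}\quad(x\in I_l),\qquad D_{iy}=\frac{\partial}{\partial b_i(y)}\quad(y\in J_i)
\]
therefore extend to commuting derivations of $\KK$. We apply them entrywise and do linear algebra over $\KK$, which does not change any rank.

\medskip\noindent\emph{Step 1: the tangent spaces.}
The matrices $\partial_{lx}Z=e_xb_l\trans$ and $D_{iy}Z=a_ie_y\trans$ span $T$. By the Leibniz rule, every derivation maps $Z_j'$ into $T_j'$. Hence $T\subset\sum_jT_j'$ and $p\le p'$, which is the first claim. From now on, assume $p'=p$ and $r'=r$. Then $T=\bigoplus_jT_j'$.

\medskip\noindent\emph{Step 2: two bases for each column and each row.}
The matrices $a_j'e_y\trans$, $j\in S_y'$, are independent elements of $T$. By Lemma~\ref{lem:redundant}, the $(a_j')_{j\in S_y'}$ are independent vectors of $U_y$, so $|S_y'|\le|S_y|$. The analogous inequality holds for each row. Summing over all rows and columns gives $p'+r'\le p+r$, so all these inequalities are equalities. Thus $(a_j')_{j\in S_y'}$ is a basis of $U_y$.

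For $y\in J_i$ we can therefore write $a_i=\sum_jc_j^{iy}a_j'$ with $c^{iy}\in\KK^r$ supported in $S_y'$. For fixed $y$, the $(c^{iy})_{i\in S_y}$ form a basis of $\KK^{S_y'}$. In particular, the $c^{iy}$ together span $\KK^r$. Symmetrically, for $x\in I_l$ we have $b_l=\sum_jf_j^{lx}b_j'$, with $f^{lx}$ supported in $\{j:x\in I_j'\}$, and the $f^{lx}$ span $\KK^r$. Since the $T_j'$ are in direct sum,
\begin{equation}\label{eq:first}
D_{iy}Z_j'=c_j^{iy}\,a_j'e_y\trans,\qquad\partial_{lx}Z_j'=f_j^{lx}\,e_x{b_j'}\trans.
\end{equation}

\medskip\noindent\emph{Step 3: mixed derivatives.}
Reading the first identity of \eqref{eq:first} on a row where $a_j'$ equals $1$ gives $D_{iy}b_j'=c_j^{iy}e_y$. Differentiating the second identity then yields
\[
D_{iy}\partial_{lx}Z_j'=(D_{iy}f_j^{lx})\,e_x{b_j'}\trans+f_j^{lx}c_j^{iy}\,e_xe_y\trans.
\]
The left-hand side equals $\partial_{lx}D_{iy}Z_j'$, which by \eqref{eq:first} is supported on column $y$. The vector $b_j'$ has at least two nonzero entries, since otherwise $T_j'$ would contain a matrix with a single nonzero entry, contradicting Lemma~\ref{lem:redundant}. Hence $D_{iy}f_j^{lx}=0$. Now sum over $j$ and use $D_{iy}\partial_{lx}Z=\mathbf 1_{\{i=l\}}e_xe_y\trans$:
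\begin{equation}\label{eq:dual}
\langle f^{lx},c^{iy}\rangle=\mathbf 1_{\{i=l\}}\qquad\text{for all }x\in I_l,\ y\in J_i.
\end{equation}
Both families span $\KK^r$. So $c^{iy}=c^i$ does not depend on $y$, $f^{lx}=f^l$ does not depend on $x$, and $(c^i)$, $(f^l)$ are dual bases.

\medskip\noindent\emph{Step 4: conclusion.}
Suppose that $c_j^i\ne0$ and $f_j^l\ne0$, and let $y\in J_i$. Then $j\in S_y'$, so $f^l$ is not orthogonal to $\KK^{S_y'}$. This space is spanned by the $c^{i'}$ with $i'\in S_y$, so \eqref{eq:dual} gives $l\in S_y$. We have shown that $J_i\subset J_l$. Symmetrically, $I_l\subset I_i$. Then $a_lb_i\trans$ is a nonzero element of $T_i\cap T_l$, and rigidity forces $i=l$.

For each $j$, some $c_j^i$ and some $f_j^l$ are nonzero. By the above, both happen at a single common index $i(j)$. As no $c^i$ vanishes, $j\mapsto i(j)$ is a bijection. For $i=i(j)$ we get $a_i=c_j^ia_j'$, $b_i=f_j^ib_j'$ and $c_j^if_j^i=1$. Hence $Z_j'=a_ib_i\trans$.
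\end{proof}

\section{Lemmata on subspaces (proofs of Lemmata~\ref{lem:elim} and~\ref{lem:chernoff})}

\begin{proof}{Lemma~\ref{lem:elim}}
Let $\nu=\sum_i\dim L_i^{m_2}$. We prove the following by downward induction on $y$: the coefficients of the columns after $y$ can be chosen so that their conditions in \eqref{eq:system} define a subspace of $\bigoplus_iL_i^y$ of dimension at most $\nu$. This is trivial for $y=m_2$, and the case $y=0$ is the lemma.

Assume the claim for $y$, and let $M$ be a linear map on $\bigoplus_iE_i$ whose kernel is defined by the conditions of those later columns. Put
\[
K=\Big\{u\in\bigoplus_iL_i^{y-1}:\ \sum_{i\in S_y^-}u_i\in U_y\Big\}.
\]
By \eqref{eq:process}, $L_i^y=\{u_i:u\in K,\ u_l=0\text{ for all }l>i\}$. So $K$ has a basis that becomes a basis of $\bigoplus_iL_i^y$ when only the last nonzero block of each vector is kept.

Let $\Delta_t(u)=(t^iu_i)_i$. If a basis vector $u$ has its last nonzero block at $i$, then $t^{-i}\Delta_t(u)$ tends to that block as $t\to\infty$. Rank is lower semicontinuous. For large $t$, the rank of $M$ on $\Delta_tK$ is therefore at least its rank on $\bigoplus_iL_i^y$. These two spaces have the same dimension, so $\dim(\Delta_tK\cap\ker M)\le\nu$.

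Finally, $\Delta_tK$ is the subspace of $\bigoplus_iL_i^{y-1}$ defined by the condition of column $y$, with $b_i(y)=t^{-i}$ for $i\in S_y^-$ and $b_i(y)=0$ otherwise. This proves the claim for $y-1$.
\end{proof}

\begin{proof}{Lemma~\ref{lem:chernoff}}
We maintain a chain of subspaces $F_0\supset F_1\supset\cdots$, where $F_0$ is the whole space and initially $F_j=\{0\}$ for $j\ge1$. For $V=V_1,\dots,V_t$ in turn, we replace simultaneously each $F_j$, $j\ge1$, by
\[
F_j'=F_j+(F_{j-1}\cap V).
\]
The result is again a chain, because $F_{j+1}'\subset F_j\subset F_j'$. For any subspace $N$, the space $N\cap F_j'$ contains $(N\cap F_j)+(N\cap F_{j-1}\cap V)$, so
\[
\dim(N\cap F_j')-\dim(N\cap F_j)\ge\dim(N\cap F_{j-1}\cap V)-\dim(N\cap F_j\cap V),
\]
with equality when $N$ is the whole space. Summed over $j\ge1$, the right-hand side telescopes to $\dim(N\cap V)$. If $j^\star$ is the last index with $F_{j^\star}\ne\{0\}$ in the final chain, we obtain
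\[
\sum_{i=1}^t\dim(N\cap V_i)\le\sum_{j\ge1}\dim(N\cap F_j)\le j^\star\dim N\qquad\text{for all }N.
\]

To bound $j^\star$, let $\Phi=\sum_{j\ge0}c_j\dim F_j$, with $c_0=1$ and $c_j=\eta(1+\eta)^{j-1}$ for $j\ge1$. With $v_j=\dim(F_j\cap V)$, one step increases $\Phi$ by
\[
\sum_{j\ge1}c_j(v_{j-1}-v_j)=\eta\sum_{j\ge0}c_jv_j.
\]
The conditional expectation of this increment is at most $\eta\pi\Phi$. At the end, $\E\Phi\le ne^{\eta\mu}$, while $\Phi\ge\sum_{j\le j^\star}c_j=(1+\eta)^{j^\star}$. By Markov's inequality,
\[
\mathbb P\big[j^\star>(1+\eta)\mu\big]\le ne^{\eta\mu}(1+\eta)^{-(1+\eta)\mu}\le ne^{-\eta^2\mu/3}.
\]
\end{proof}

We will also use the following elementary fact.

\begin{lemma}\label{lem:sample}
Let $v_1,\dots,v_n$ be linearly independent vectors, and let $X\subset[n]$ be a random set containing each index with probability $\pi$. For every subspace $N$ of the ambient space,
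\[
\E\dim\big(N\cap\Span(v_x:x\in X)\big)\le\pi\dim N.
\]
\end{lemma}

\begin{proof}{Lemma~\ref{lem:sample}}
Call the largest index used by a nonzero combination of the $v_x$ its leading index. The dimension of a subspace of $\Span(v_1,\dots,v_n)$ is the number of leading indices that occur in it. At most $\dim N$ leading indices occur in $N\cap\Span(v_1,\dots,v_n)$, and only those that belong to $X$ can occur in $N\cap\Span(v_x:x\in X)$.
\end{proof}

\section{Rigidity of random patterns (proof of Theorem~\ref{th:rigid})}

We fix the parameters in Section~\ref{app:prelim}, establish two properties of the left factor in Section~\ref{app:left}, and analyze the process \eqref{eq:process} in Section~\ref{app:process}.

\subsection{Preliminaries and notations}\label{app:prelim}

In this appendix, $k=\alpha m_1$ and $q=\beta m_2$ need not be integers. A quantity is \emph{negligible} if it is below any prescribed negative power of $m$ once $C$ is large enough, depending only on $\eps$ and on that power. Note that $r\le m^2$, and that $m$ is large when $C$ is.

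\medskip\noindent\emph{Reduction to rigidity.}
It suffices to show that all admissible patterns are rigid, except with negligible probability. Indeed, deleting a row gives the same model with $m_1-1$ rows, and multiplies $d(r)$ by at least $1-1/m_1$. The hypotheses persist with $\eps/2$ and $C/2$. The same holds for columns, so a union bound applies. Moreover, all $I_i^-$ and $J_i^-$ have at least two elements except with negligible probability.

\medskip\noindent\emph{Reduction to large $r$.}
A sublist of a rigid pattern is rigid, so we may add terms. Let $r_0=\lfloor\eps m_1m_2/(2(k+q))\rfloor$. We claim that $r_0(k+q)\le(1-\eps/2)d(r_0)$. This is clear if $r_0\ge m_1\wedge m_2$. Otherwise $d(r_0)/r_0=m-r_0\ge m/2$, which settles the case $k+q\le m/4$. If $k+q>m/4$, then $r_0\le\eps m/2$. The hypothesis and $d(r)\le rm$ then give
\[
k+q\le(1-\eps)m\le(1-\eps/2)(m-r_0).
\]
This proves the claim. Also, $\alpha\beta r_0\ge\eps(k\wedge q)/4-1$. After replacing $r$ by $r\vee r_0$ and $\eps$ by $\eps/2$, we may thus assume that
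\[
D:=\sqrt{\alpha\beta r}
\]
is as large a multiple of $\log m$ as we wish.

By symmetry we may also assume $\beta\le\alpha$. Since $k+q\le(1-\eps)m$, this gives $\beta\le1-\eps$.

\medskip\noindent\emph{Parameters.}
Let $\eta=\eps/100$, and let $s=\beta r$ be the mean size of $S_y$. From $r(k+q)\le(1-\eps)m_1m_2$ we get $s\le(1-\eps)m_1$. Put $\bar m=(1-\eta)m_1$ and
\[
s_0=s\wedge\big((\bar m-k)\vee0\big),\qquad s_1=r\wedge\bar m,\qquad\lambda=\frac{s-s_0}{s_1-s_0},\qquad\kappa=1\wedge\frac{k}{\bar m-s}.
\]
Then $s_0\le s<s_1$ and $\kappa\ge\alpha$. The parameter count enters through the next inequality.

\begin{lemma}\label{lem:budget}
We have $(1-\lambda)\,m_2\ge(1+\eps/3)\,\kappa r$.
\end{lemma}

\begin{proof}{Lemma~\ref{lem:budget}}
Since $sm_2=rq$,
\begin{equation}\label{eq:budget}
(\bar m-s)m_2\ge rk+(\eps-\eta)m_1m_2\ge(1+\eps/3)\,rk.
\end{equation}
If $k+s\le\bar m$, then $\lambda=0$ and $\kappa=k/(\bar m-s)$, so \eqref{eq:budget} is the claim.

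Otherwise $\kappa=1$ and $s_0\ge\bar m-k$. If $s_1=\bar m$, then $1-\lambda\ge(\bar m-s)/k$, and we conclude by \eqref{eq:budget} again.

In the remaining case, $s_1=r<m_1$. Since $\bar m-s<k$, \eqref{eq:budget} also gives $r<m_2$. The hypothesis then reads $k+q\le(1-\eps)(m-r)\le m-r-\eps m/2$. Hence
\[
r-s_0\le r+k-\bar m\le m_2-q-(\eps/2-\eta)m\le(1-\eps/3)(m_2-q).
\]
The claim follows because $(1-\lambda)m_2=r(m_2-q)/(r-s_0)$.
\end{proof}

Finally, split $[r]$ into consecutive \emph{windows} $G_0,G_1,\dots$ of length $g=\lceil r/D\rceil$, the last one possibly shorter. We have
\begin{equation}\label{eq:window}
\alpha\beta g\ge D\qquad\text{and}\qquad r/g\ge D/2.
\end{equation}

\subsection{Two properties of the left factor}\label{app:left}

Fix an $m_1\times r$ array of algebraically independent reals, and let $a_i$ be its $i$th column with the entries outside $I_i^-$ set to zero. Thus $a_i$ and $E_i$ depend only on $(\xi_{xi})_x$. For $R\subset[r]$, write $U(R)=\Span(a_l:l\in R)$.

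\begin{lemma}\label{lem:position}
Let $X\subset[m_1]$ and $R\subset[r]$ be random sets whose membership indicators are independent, with $\E(|X|+|R|)\le\bar m+1$. Suppose that, given $(X,R)$, the sets $(I_l^-)_{l\in R}$ keep their original joint law. Then the vectors $(e_x)_{x\in X}$ and $(a_l)_{l\in R}$ are jointly linearly independent, except with negligible probability.
\end{lemma}

\begin{proof}{Lemma~\ref{lem:position}}
Since $m_1\ge k\ge C\log^2m$, the Chernoff bound gives $|X|+|R|\le(1-\eta/2)m_1$ except with negligible probability. On this event, choose successively for each $l\in R$ a row of $I_l^-\setminus X$ not chosen before. At least $\eta m_1/2$ rows lie outside $X$ and the earlier choices, so each step fails with probability at most $e^{-\eta k/4}$. If all steps succeed, the minor of $(a_l)_{l\in R}$ on the chosen rows is a nonzero polynomial in algebraically independent numbers.
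\end{proof}

Consider one column, and drop the index $y$ from $\zeta_{yi}$, $S_y$, $S_y^-$ and $U_y$. We write $\E_\zeta$ for expectation over $(\zeta_i)_i$ with $\xi$ fixed, and we put $\delta=m^{-3}$.

\begin{lemma}\label{lem:left}
Except with negligible probability, $\xi$ is such that all $a_i$ are nonzero and the following hold.
\begin{enumerate}
\item[(a)] For every $i$ and every subspace $L$ with $a_i\in L\subset E_i$,
\[
\E_\zeta\big[\dim\big(L\cap(U+\RR a_i)\big)-1\big]\le(\lambda+\delta)(\dim L-1).
\]
\item[(b)] With probability at least $1-\delta$ over $\zeta$, for every window $G$ and every subspace $N\supset U$,
\[
\sum_{i\in G\setminus S}\big[\dim(E_i\cap N)-\dim(E_i\cap U)\big]\le(1+\eta)^3(1-\beta)\,\kappa g\,\dim(N/U).
\]
\end{enumerate}
\end{lemma}

\begin{proof}{Lemma~\ref{lem:left}}
The $a_i$ are nonzero when the $I_i^-$ are nonempty. We repeatedly use the following form of Markov's inequality: if an event has negligible probability, then its conditional probability exceeds $\delta$ only with negligible probability.

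\medskip\noindent\emph{Part (a).}
Let $R_0=\{l:\zeta_l\le s_0/r\}$ and $R_1=\{l:\zeta_l\le s_1/r\}$, so that $R_0\subset S\subset R_1$. Consider the event that
\begin{equation}\label{eq:event}
(a_l)_{l\in R_1\cup\{i\}}\text{ are independent}\qquad\text{and}\qquad E_i\cap U(R_0\setminus\{i\})=\{0\}.
\end{equation}
It fails with negligible probability by Lemma~\ref{lem:position}. For the first condition, take $X=\emptyset$. The second is trivial if $s_0=0$. Otherwise $k+s_0\le\bar m$, and we take $X=I_i^+$ and $R=R_0\setminus\{i\}$. We may therefore assume that $\xi$ is such that, for each $i$, \eqref{eq:event} fails with $\zeta$-probability at most $\delta$.

Condition on sets $R_0,R_1$ satisfying \eqref{eq:event}, and pass to the quotient by $W=U(R_0\cup\{i\})$. We have $L\cap W=\RR a_i$. Both $L$ and $L\cap(U+\RR a_i)$ therefore lose exactly one dimension in the quotient. The images of the $a_l$, $l\in R_1\setminus(R_0\cup\{i\})$, are independent, and each such $l$ belongs to $S$ with probability $\lambda$. By Lemma~\ref{lem:sample}, the conditional expectation in (a) is at most $\lambda(\dim L-1)$. When \eqref{eq:event} fails, we use the trivial bound $\dim L-1$.

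\medskip\noindent\emph{Part (b).}
It suffices to show that the stated event fails with negligible probability over $(\xi,\zeta)$. Let bars denote images modulo $U$. Since $N\supset U$, the summand equals $\dim(\bar E_i\cap\bar N)$.

We have $(1-\beta)g\ge\eps D$. By the Chernoff bound, all windows satisfy
\begin{equation}\label{eq:count}
|G\setminus S|\le(1+\eta)(1-\beta)g,
\end{equation}
except with negligible probability. This proves (b) if $\kappa=1$.

Suppose that $\kappa<1$. Condition on $S$ and on $(\xi_{xl})_{x\in[m_1],\,l\in S}$, which fixes $U$. The subspaces $\bar E_i$, $i\notin S$, are then independent. For such $i$, put
\[
X_i=\{x:\xi_{xi}\le(\bar m-s)/m_1\}\supset I_i^+.
\]
By Lemma~\ref{lem:position}, applied to $R=S$ and an independent set distributed as $X_i$, we may assume that $U$ is such that $(\bar e_x)_{x\in X_i}$ are dependent with conditional probability at most $\delta$. Given $X_i$, each of its elements belongs to $I_i^+$ with probability $\kappa$. Lemma~\ref{lem:sample} and $\kappa\ge1/m$ then give, for every fixed $\bar N$,
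\[
\E\dim(\bar E_i\cap\bar N)\le(\kappa+\delta)\dim\bar N\le(1+\eta)\kappa\dim\bar N.
\]
Using \eqref{eq:count}, apply Lemma~\ref{lem:chernoff} in each window with $\mu=(1+\eta)^2(1-\beta)\kappa g$. By \eqref{eq:window}, $\mu\ge\eps D$, so the total failure probability $rm_1e^{-\eta^2\mu/3}$ is negligible.
\end{proof}

\subsection{Analysis of the elimination process}\label{app:process}

Fix $\xi$ as in Lemma~\ref{lem:left}. Give the terms of window $G_j$ the weight $w_i=(1-\eta)^j$, and define the potential
\[
\Psi_y=\sum_{i=1}^rw_i\,(\dim L_i^y-1).
\]

\begin{lemma}\label{lem:drift}
Conditionally on the first $y-1$ columns,
\[
\E_\zeta\Psi_y\le\Big(1-(1+\eps/4)\frac{\eta r}{gm_2}\Big)\Psi_{y-1}.
\]
\end{lemma}

\begin{proof}{Lemma~\ref{lem:drift}}
Write $L_i=L_i^{y-1}$, $\ell_i=\dim L_i-1$ and $\Psi=\Psi_{y-1}$, and put
\[
N_i=U+\sum_{l\in S^-,\ l<i}L_l.
\]
These subspaces increase from $N_1=U$. By \eqref{eq:process}, term $i$ loses exactly $\gamma_i=\dim N_{i+1}-\dim N_i$ dimensions. The potential thus decreases by $\Gamma=\sum_iw_i\gamma_i$.

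Define
\[
f_i=\dim\big(L_i\cap(U+\RR a_i)\big)-1,\qquad h_i=\dim\big(L_i\cap(N_i+\RR a_i)\big)-\dim\big(L_i\cap(U+\RR a_i)\big).
\]
Neither quantity depends on $\zeta_i$, and $\gamma_i=\mathbf 1_{\{i\in S^-\}}(\ell_i-f_i-h_i)$. By Lemma~\ref{lem:left}(a),
\begin{equation}\label{eq:gain}
\frac2\beta\,\E_\zeta\Gamma\ge(1-\lambda-\delta)\Psi-\sum_iw_i\,\E_\zeta h_i.
\end{equation}

We now bound the last sum in terms of $\Gamma$ itself. Since $a_i\in L_i$, we have $L_i\cap(N+\RR a_i)=(L_i\cap N)+\RR a_i$ for every subspace $N$. Therefore
\[
h_i\le\dim(L_i\cap N_i)-\dim(L_i\cap U)\le\dim(E_i\cap N_i)-\dim(E_i\cap U),
\]
where the second inequality holds because $(L_i\cap N_i)/(L_i\cap U)$ embeds in $(E_i\cap N_i)/(E_i\cap U)$.

On the event of Lemma~\ref{lem:left}(b), apply that bound to $G_j$ with $N=N_{\max G_j}$. This space contains $N_i$ for all $i\in G_j$, and $\dim(N/U)\le\sum_{l\in G_0\cup\dots\cup G_j}\gamma_l$. Summing the geometric weights over $j$ gives
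\[
\sum_{i\notin S}w_ih_i\le(1+\eta)^3(1-\beta)\,\kappa g\,\frac{\Gamma}{\eta}.
\]
Outside that event, the left-hand side is at most $\Psi$, because $h_i\le\ell_i$. Since $h_i$ does not depend on $\zeta_i$, we have $\E_\zeta[h_i\mathbf 1_{\{i\notin S\}}]=(1-\beta)\E_\zeta h_i$. Using $1-\beta\ge\eps$, we obtain
\[
\sum_iw_i\,\E_\zeta h_i\le\frac{(1+\eta)^3\kappa g}{\eta}\,\E_\zeta\Gamma+\frac\delta\eps\,\Psi.
\]

Insert this in \eqref{eq:gain}. By \eqref{eq:window}, $2/\beta\le\kappa g$. By Lemma~\ref{lem:budget}, $1-\lambda\ge\alpha r/m_2\ge1/m$, so that $\delta+\delta/\eps\le\eta(1-\lambda)$. Hence
\[
\frac{(1+\eta)^4\kappa g}{\eta}\,\E_\zeta\Gamma\ge(1-\eta)(1-\lambda)\Psi\ge(1-\eta)(1+\eps/3)\frac{\kappa r}{m_2}\,\Psi,
\]
using Lemma~\ref{lem:budget} once more. The claim follows from $(1-\eta)(1+\eps/3)(1+\eta)^{-4}\ge1+\eps/4$.
\end{proof}

\begin{proof}{Theorem~\ref{th:rigid}}
The columns are independent and $\Psi_0\le rm_1\le m^3$. By Lemma~\ref{lem:drift},
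\[
\E[\Psi_{m_2}\mid\xi]\le m^3\exp\big(-(1+\eps/4)\eta r/g\big).
\]
A nonzero value of $\Psi_{m_2}$ is at least $(1-\eta)^{r/g}\ge\exp(-(1+2\eta)\eta r/g)$. By Markov's inequality and \eqref{eq:window},
\[
\mathbb P[\Psi_{m_2}\ne0\mid\xi]\le m^3\exp(-\eps\eta D/10),
\]
which is negligible. Except with negligible probability, we therefore have $L_i^{m_2}=\RR a_i$ for all $i$. By Lemma~\ref{lem:position}, we may also assume that $(a_i)_{i\in S_y}$ are independent for every $y$.

Take $B$ from Lemma~\ref{lem:elim}. The solutions of \eqref{eq:system} form a space of dimension at most $r$, so they are exactly the families $u_i=t_ia_i$. Consider any admissible pattern. The point $(A,B)$ lies in its coefficient space. If $(\dot A,\dot B)$ is in the kernel of \eqref{eq:jac} at this point, then $\dot a_i=t_ia_i$, and column $y$ reads
\[
\sum_{i\in S_y}\big(\dot b_i(y)+t_ib_i(y)\big)a_i=0.
\]
Hence $\dot b_i=-t_ib_i$. The kernel has dimension $r$, so the Jacobian has rank $p$ at $(A,B)$, and thus at every generic point. Every admissible pattern is rigid, and the reductions of Section~\ref{app:prelim} complete the proof.
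\end{proof}

\end{document}
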